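# Flatness Implies Generalization in Hyperbolic Neural Networks, with Sharp Dependence on Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curvature is believed to affect the generalization of hyperbolic neural networks (HNNs) through the flatness of the loss landscape. We determine this effect up to logarithmic factors. Suppose that each neuron of an HNN of curvature $-c$ is shifted along its normal geodesic by Gaussian noise of size $\sigma$. We prove a PAC-Bayesian bound for the perturbed risk in which a neuron with $d$-dimensional features of radius $R$ costs
$$1+\min\Big\{d,\ \frac{\tanh^2(\sqrt cR)}{c\,\sigma^2}\Big\},$$
up to logarithms. The Euclidean cost $R^2/\sigma^2$ therefore saturates at $1/(c\sigma^2)$. The bound holds at every depth, for arbitrary activations and bounded losses, and for learned curvatures. It uses no Lipschitz constants. A two-layer HNN gives a matching lower bound for every learning algorithm. We also show that a fixed prior on hyperplanes can incur a KL divergence of order $d\sqrt cR$ where our cost is polylogarithmic.

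**Keywords:** Hyperbolic neural networks, Flat minima, Curvature learning, PAC-Bayesian bounds, Minimax rates.

## 1 Introduction

Hyperbolic neural networks (HNNs) compute with features in a space of negative curvature, and their accuracy is sensitive to the value of that curvature. Fan et al. (2025) proposed flatness of the loss landscape as the explanation, and used this idea to learn curvatures. Their generalization bound compares an HNN with a Euclidean network and then applies the sharpness bound of Foret et al. (2021). The comparison adds terms that do not decrease with the sample size. It therefore remains to determine how many samples a flat HNN needs, and how this number depends on the curvature.

In Euclidean space, flatness has meaning only relative to a scale. A neuron that tolerates shifts of size $\sigma$ on features of radius $R$ has complexity $R^2/\sigma^2$. One might expect a larger complexity in hyperbolic space, where a ball has volume exponential in $d\sqrt cR$.

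In this paper, we show that the complexity is smaller. The radius is replaced by the *effective radius*
$$\bar R=\frac{\tanh(\sqrt cR)}{\sqrt c}\le\min\Big\{R,\frac1{\sqrt c}\Big\}.$$
For any network of $N$ neurons trained on $n$ examples, the population and training losses under random shifts satisfy
$$\mathcal L^\sigma_{\mathcal D}\le\mathcal L^\sigma_{\mathcal S}+\tilde O\left(\sqrt{\frac1n\sum_{j=1}^N\Big(1+\min\Big\{d_j,\frac{\bar R_j^2}{\sigma_j^2}\Big\}\Big)}\right).$$
Here $\tilde O$ hides logarithmic factors, and parameters other than the neurons' hyperplanes add their usual KL term. Statistically, negative curvature acts like clipping every feature at radius $1/\sqrt c$, although the features may lie much farther out.

The proof does not place a prior on the hyperplanes. It reproduces the noisy outputs of each neuron on a double sample from a message of small KL cost. A geometric lemma makes the message cheap, and a complex-analytic lemma decodes it into almost exactly the right output distribution. The costs of different neurons then add.

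Our results are as follows.

- We prove a sharpness-based generalization bound for deep HNNs that vanishes with $n$, can be made dimension-free, and grows only logarithmically with the radius beyond $1/\sqrt c$ (Theorem 2 and Corollary 1).
- We derive a rule for learning curvatures that competes with the best curvature among the candidates (Theorem 3).
- We prove that the resulting rate is minimax optimal up to logarithms, jointly in $N,d,c,R,\sigma$ and $n$ (Theorem 4).
- We prove that PAC-Bayesian bounds with a fixed prior on hyperplanes cannot attain this rate (Theorem 5).

## 2 Related Work

### 2.1 Hyperbolic Neural Networks

Ganea et al. (2018) introduced logits given by signed distances to hyperbolic hyperplanes. Shimizu et al. (2021) built hidden layers from the same units, and Guo et al. (2022) added feature clipping. Single hyperplanes have been analyzed through VC dimension and point-to-hyperplane margins (Weber et al., 2020; Chien et al., 2021; Tabaghi et al., 2021). Known bounds for hyperbolic ordinal embedding grow exponentially with the radius (Suzuki et al., 2021). Rawal and Vishwanath (2026) prove a statistical advantage of hyperbolic representations for hierarchical targets. Our bound concerns deep networks and assumes no hierarchy in the data.

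### 2.2 Curvature Learning Methods

The closest work is Fan et al. (2025), who learn curvatures by minimizing a sharpness measure. Rescaling distances changes the curvature, so $c$ matters only in combination with other lengths (Alvarado, 2026; Kim et al., 2026). We identify how the two combinations $\sqrt cR$ and $\sqrt c\sigma$ determine the sample complexity.

### 2.3 Flat Minima and PAC-Bayesian Bounds

Gaussian perturbations underlie the bounds of Langford and Shawe-Taylor (2002), Dziugaite and Roy (2017), and Foret et al. (2021). For $c=0$, our upper bound is essentially their argument, combined with the equivalence of weight noise and pre-activation noise on a single example (Kingma et al., 2015). Fathollah Pour and Ashtiani (2022) use noise to compose layers without Lipschitz constants, at a cost that counts the weights of the later layers. Livni and Moran (2020) show limitations of fixed priors for thresholds on a line.

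We use three further ideas from earlier work.

- Priors on a double sample appear in Catoni (2007) and Steinke and Zakynthinou (2020).
- Anchoring a query at its nearest data point is used in terminal embeddings (Elkin et al., 2017).
- Converting one noise model into another through an almost positive signed kernel is the approach of Lou et al. (2024, 2025).

Our contribution is to show that these tools reduce the cost of a hyperbolic neuron to that of a Euclidean neuron of radius $\bar R$, and that this is optimal.

## 3 Geometry and Information Cost of Neurons in HNNs

We define the networks in Section 3.1 and prove two auxiliary lemmas in Sections 3.2 and 3.3. Section 3.4 combines them to bound the cost of one neuron.

### 3.1 Hyperbolic Neural Networks

Table 1 collects the notation. The symbols $C,C_1,C_2,\dots$ denote absolute constants, $Z$ is a standard normal variable, and $\mathbf e_i$ are standard basis vectors.

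**Table 1.** Notation.

| Notation | Definition |
|---|---|
| $\mathcal H^{d,c}$ | Poincaré ball of curvature $-c$, or $\mathbb R^d$ if $c=0$ |
| $\kappa$ | $\sqrt c$ |
| $\mathcal B_R$ | closed geodesic ball of radius $R>0$ about the origin |
| $\bar R$ | $\tanh(\kappa R)/\kappa$, or $R$ if $c=0$ |
| $n,\ N$ | numbers of examples and neurons |
| $\Lambda$ | $\log(4nN)$ |

**Coordinates.** For $c>0$, a point $x\in\mathcal H^{d,c}$ has the hyperboloid lift $X=(\lambda_x-1,\kappa\lambda_xx)$, where $\lambda_x=2/(1-c\|x\|^2)$. With
$$[X,Y]=X_0Y_0-\sum_{i=1}^dX_iY_i,$$
we have $[X,Y]=\cosh(\kappa\operatorname{dist}(x,y))$. Write $X=X_0(1,k)$. The vector $k$ is the Klein coordinate of $x$, and $\|k\|=\tanh(\kappa\operatorname{dist}(0,x))$.

**Neurons.** A neuron is a pair $\theta=(b,a)$ of a base point and a unit tangent vector at that point. Move a distance $t$ along the geodesic that starts at $b$ in direction $a$, and take the orthogonal hyperplane there. The *output with shift $t$*, denoted $y_\theta(x,t)$, is the signed distance from $x$ to this hyperplane.

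For $c=0$, this is $\langle a,x-b\rangle-t$. For $c>0$, lift $(b,a)$ to $(B,A)$ with $[B,B]=1$, $[A,A]=-1$ and $[A,B]=0$, and put $\xi_\pm=B\pm A$. The shifted hyperplane has unit normal $(e^{\kappa t}\xi_+-e^{-\kappa t}\xi_-)/2$, so
$$\sinh(\kappa y_\theta(x,t))=\tfrac12\big(e^{-\kappa t}[X,\xi_-]-e^{\kappa t}[X,\xi_+]\big).\tag{1}$$
We have $[\xi_\pm,\xi_\pm]=0$ and $[B,\xi_\pm]=1$. Hence, if $b\in\mathcal B_R$, both $\xi_\pm$ have the form
$$\xi=\xi_0(1,\nu),\qquad\|\nu\|=1,\qquad e^{-\kappa R}\le\xi_0\le e^{\kappa R}.\tag{2}$$

Suppose the geodesic passes through the origin with Euclidean unit direction $a$, and $b$ lies at signed distance $r$ from the origin. Then (1) becomes
$$\sinh(\kappa y_\theta(x,t))=X_0\cosh(\kappa(r+t))\,\big(\langle a,k\rangle-\tanh(\kappa(r+t))\big).\tag{3}$$
The logits of Ganea et al. (2018) and the hidden units of Shimizu et al. (2021) equal $y_\theta(x,0)$ times a scalar gain. For the latter, a shift by $t$ adds $t/2$ to the trainable scalar bias.

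**Networks.** A network is $w=(\omega,\theta_1,\dots,\theta_N)$. The parameter $\omega$ specifies curvatures $c_j\ge0$, radii $R_j>0$, noise levels $\sigma_j>0$, and all remaining parameters, such as gains or a backbone. On a labeled example $z$, with shifts $t\in\mathbb R^N$, the network computes
$$x_j=F^\omega_j(z,y_1,\dots,y_{j-1}),\qquad y_j=y_{\theta_j}(x_j,t_j),\qquad j=1,\dots,N.$$
It incurs the loss $\ell^\omega(z,y_1,\dots,y_N)\in[0,1]$. The maps $F_j$ and $\ell$ are arbitrary jointly measurable functions. We require that $x_j$ and the base point of $\theta_j$ lie in $\mathcal B_{R_j}\subset\mathcal H^{d_j,c_j}$.

**Losses.** Let $\mathcal L_{\mathcal S}(w,t)$ and $\mathcal L_{\mathcal D}(w,t)$ be the mean losses on a sample $\mathcal S$ and under a distribution $\mathcal D$. The same shift vector is used for all examples. Averaging over independent $t_j\sim\mathcal N(0,\sigma_j^2)$ defines $\mathcal L^\sigma_{\mathcal S}(w)$ and $\mathcal L^\sigma_{\mathcal D}(w)$.

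**Discussion about assumptions.** The model includes arbitrary activations, skip connections, Möbius operations, and neurons on different factors of a product manifold. A shared filter can be placed in $\omega$, or each use of it can be counted as a neuron with its own shift.

Feature clipping enforces the radius condition. For an unclipped network, clip its features and set the loss to $1$ whenever clipping occurs. The new loss dominates the original one and has the required form.

### 3.2 Recentering at the Data

Equation (1) depends on $x$ only through two functions of the form $[X,\xi]$. The next lemma makes any such function well conditioned on a given set of points, using a short list of coordinate changes. A *chart* for $m$ points is a collection of weights $\mu_i>0$ and Euclidean unit vectors $\phi_i\in\mathbb R^{d+1}$, for $i\le m$.

**Lemma 1.** *Let $c>0$, $T=\tanh(\kappa R)$ and $x_1,\dots,x_m\in\mathcal B_R$. There is a list of at most $21m(1+\kappa R)^2$ charts with the following property. For every $\xi$ as in (2), some listed chart and some $f\in\mathbb R^{d+1}$ satisfy*
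$$[X_i,\xi]=\mu_i\langle f,\phi_i\rangle,\qquad\langle f,\phi_i\rangle\ge\tfrac1{50}\quad(i\le m),\qquad\|f-\mathbf e_0\|\le5T.$$

*Proof.* First let $\kappa R\le1$. Put $V_i=(1,k_i/T)$, so that $\|V_i\|\le\sqrt2$. Use the single chart $\phi_i=V_i/\|V_i\|$, $\mu_i=X_{i,0}\|V_i\|$, and take $f=\xi_0(1,-T\nu)$. The identity is immediate, and
$$\langle f,\phi_i\rangle\ge\frac{1-\tanh1}{e\sqrt2}>\frac1{50},\qquad\|f-\mathbf e_0\|\le(e-1)\kappa R+eT\le5T.$$
The last step uses $T\ge\kappa R\tanh1$.

Now let $\kappa R>1$. On the closed Euclidean unit ball define $\Delta(p,q)=1-\langle p,q\rangle$. The identity
$$2\Delta(p,q)=\|p-q\|^2+(1-\|p\|^2)+(1-\|q\|^2)$$
gives $\Delta(p,q)\le2\Delta(p,\nu)+2\Delta(\nu,q)$.

Let $i_*$ minimize $\Delta(k_i,\nu)$. The minimum $\eta_0$ lies in $[1-T,1+T]\subset[e^{-2\kappa R},2)$. Choose the integer $l$ for which $\eta=2^{-l}\in(\eta_0/4,\eta_0/2]$. Then $1\le l\le3(1+\kappa R)$.

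The new origin is the hyperboloid point $O$ with Klein coordinate $o=(1-\eta)k_{i_*}$. Since $\Delta(o,q)=\eta+(1-\eta)\Delta(k_{i_*},q)$ and $\Delta(k_{i_*},k_i)\le4\Delta(k_i,\nu)$, we obtain
$$\eta\le\Delta(o,o)\le1,\qquad\eta\le\Delta(o,\nu)\le5\eta,\qquad\Delta(o,k_i)\le5\Delta(k_i,\nu).\tag{4}$$

Let $G$ be the Lorentz boost taking $O$ to $\mathbf e_0$. Then $\|GX_i\|\le\sqrt2[O,X_i]$ and $\|G\xi\|=\sqrt2[O,\xi]$. Using $O_0^2=1/\Delta(o,o)$ and (4),
$$\frac{[X_i,\xi]}{\|GX_i\|\,\|G\xi\|}\ge\frac{\Delta(k_i,\nu)\,\Delta(o,o)}{2\,\Delta(o,k_i)\,\Delta(o,\nu)}\ge\frac1{50}.\tag{5}$$
Also,
$$\|G\xi\|=\frac{\sqrt2\,\xi_0\Delta(o,\nu)}{\sqrt{\Delta(o,o)}}\in\big[\tfrac14e^{-3\kappa R},\ 5e^{\kappa R}\big].$$
Thus $l'=\lfloor\log_2\|G\xi\|\rfloor$ lies in a fixed set of at most $7(1+\kappa R)$ integers.

Index the charts by $(i_*,l,l')$, and set
$$\phi_i=\frac{GX_i}{\|GX_i\|},\qquad\mu_i=2^{l'}\|GX_i\|,\qquad f=2^{-l'}\operatorname{diag}(1,-I)\,G\xi.$$
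A chart depends on $\xi$ only through its index. The required identity holds because $G$ preserves $[\cdot,\cdot]$. Since $1\le\|f\|<2$, inequality (5) gives $\langle f,\phi_i\rangle\ge1/50$. Finally, $\|f-\mathbf e_0\|\le3\le5T$. ∎

### 3.3 Complex Extension of the Output Distribution

Put $s=\kappa\sigma>0$. For $\beta=(\beta_+,\beta_-)\in\mathbb R^2$, let $p(\cdot\mid\beta)$ be the density of
$$\tfrac12\big(e^{\beta_--sZ}-e^{\beta_++sZ}\big).$$
By (1), this is the density of $\sinh(\kappa y_\theta(x,\sigma Z))$ when $\beta_\pm=\log[X,\xi_\pm]$. Define
$$h=\frac{\min\{1,s\}}{4\sqrt\Lambda},\qquad U=\{\beta'\in\mathbb C^2:|\operatorname{Im}\beta'_\pm|<h\}.$$

**Lemma 2.** *For each $r\in\mathbb R$, the function $p(r\mid\cdot)$ extends holomorphically to $U$. There are probability densities $q(\cdot\mid\beta')$, measurable in $\beta'\in U$, such that*
$$q(r\mid\beta')\ge\frac{\operatorname{Re}p(r\mid\beta')}{1+2e^{-\Lambda}}.$$

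*Proof.* Put $u=(\beta_++\beta_-)/2$ and $v=(\beta_--\beta_+)/2$. The random variable above equals $e^u\sinh(v-sZ)$. Hence
$$p(r\mid\beta)=\frac{J(r,u)}{s\sqrt{2\pi}}\exp\Big(-\frac{(g(r,u)-v)^2}{2s^2}\Big),$$
where
$$J(r,u)=(e^{2u}+r^2)^{-1/2},\qquad g(r,u)=\int_0^rJ(r',u)\,dr'.$$

On the strip $|\operatorname{Im}u|<\pi/4$ we have $\operatorname{Re}e^{2u}>0$. Since $h\le1/4$, principal branches give the holomorphic extension to $U$. On the same strip, $|e^{2u}+r^2|\ge\max\{|e^{2u}|,r^2\}$.

For real $u$ we have $g=\sinh^{-1}(re^{-u})$, and therefore $\partial_ug=-rJ$. This identity extends to the strip by analytic continuation. Consequently,
$$|\partial_ug|\le1,\qquad|\partial_u\log J|=\Big|\frac{e^{2u}}{e^{2u}+r^2}\Big|\le1.$$

Take a real $\beta$ and a complex $\beta'$ with $|\beta'_\pm-\beta_\pm|<h$. Put $Z_r=(g(r,u)-v)/s$, which is standard normal when $r\sim p(\cdot\mid\beta)$. Passing from $\beta$ to $\beta'$ changes $Z_r$ by at most $2h/s\le1/(2\sqrt\Lambda)$, and changes $\log J$ by at most $1/4$. Thus
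$$p(r\mid\beta')=p(r\mid\beta)\,e^{W(r)},\qquad|W(r)|\le\frac{|Z_r|}{2\sqrt\Lambda}+\frac38.\tag{6}$$

The domination in (6) shows that $\int p(r\mid\beta')\,dr$ is holomorphic on $U$. It equals $1$ on $\mathbb R^2$, and hence on all of $U$.

Apply (6) with $\beta=\operatorname{Re}\beta'$. If $|Z_r|\le2\sqrt\Lambda$, then $|W(r)|\le11/8<\pi/2$, so $\operatorname{Re}p(r\mid\beta')>0$. Therefore
$$\int(\operatorname{Re}p(r\mid\beta'))_-\,dr\le\mathbb E\big[e^{|Z|/2+3/8};\ |Z|>2\sqrt\Lambda\big]=2e^{1/2}\,\mathbb P\big(Z>2\sqrt\Lambda-\tfrac12\big)\le2e^{-\Lambda}.$$
Here we used $\Lambda\ge1$ and $\mathbb P(Z>x)\le\frac12e^{-x^2/2}$ for $x\ge0$. The positive part of $\operatorname{Re}p$ thus has integral in $[1,1+2e^{-\Lambda}]$. Normalizing it gives $q$. ∎

### 3.4 Information Cost of One Neuron

Define the complexity of a neuron by
$$\Gamma(d,c,R,\sigma)=d\log\Big(1+\frac{\Lambda^2(1+\bar R^2/\sigma^2)}d\Big)+\Lambda+\log(1+\sqrt cR).\tag{7}$$
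For $c>0$ and every dimension $d$,
$$\Gamma\le\Lambda^2\Big(2+\frac1{c\sigma^2}\Big)+\log(1+\sqrt cR).\tag{8}$$

**Theorem 1.** *Fix $c\ge0$, $\sigma>0$ and $x_1,\dots,x_{2n}\in\mathcal B_R$. There is a distribution $\mathsf P$ on $\mathbb R^{2n}$ such that every neuron $\theta$ with base point in $\mathcal B_R$ admits a distribution $\mathsf Q_\theta$ on $\mathbb R^{2n}$ with the following properties.*

*(a) As a measure, the $i$-th marginal of $\mathsf Q_\theta$ is at least $1-\frac1{nN}$ times the law of $y_\theta(x_i,\sigma Z)$.*

*(b) $\mathrm{KL}(\mathsf Q_\theta\|\mathsf P)\le C_1\Gamma(d,c,R,\sigma)$.*

*Both distributions can be chosen measurably in the points.*

*Proof.* If $f,f_0\in\mathbb R^D$ and $\|f-f_0\|\le\varrho$, the formula for Gaussian KL divergence gives
$$\mathrm{KL}\Big(\mathcal N(f,\tau^2I)\,\Big\|\,\mathcal N\big(f_0,(\tau^2+\varrho^2/D)I\big)\Big)\le\frac D2\log\Big(1+\frac{\varrho^2}{D\tau^2}\Big).\tag{9}$$

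*The case $c=0$.* Use the unit vectors
$$\phi_i=2^{-1/2}\big(1,\ x_i/R,\ \sqrt{1-\|x_i\|^2/R^2}\big)$$
and $f=\sqrt2(-\langle a,b\rangle,Ra,0)$. Let $\mathsf Q_\theta$ be the law of $(\langle\tilde f,\phi_i\rangle)_i$ for $\tilde f\sim\mathcal N(f,\sigma^2I)$. Its marginals are exactly the required laws. Let $\mathsf P$ be the image, under the same map, of the second Gaussian in (9) with $D=d+2$, $f_0=0$, $\varrho=2R$ and $\tau=\sigma$. Data processing gives (b).

*The message for $c>0$.* Apply Lemma 1 to $\xi_+$ and $\xi_-$, obtaining two charts and two vectors $f_\pm$. Put
$$\tau=\frac h{150\sqrt\Lambda}=\frac{\min\{1,s\}}{600\Lambda}.$$
The message consists of the two chart indices and independent vectors $\tilde f_\pm\sim\mathcal N(f_\pm,\tau^2I)$.

A reference message has four independent components. Its indices are uniform. Its vectors follow the second Gaussian in (9), with $D=d+1$, $f_0=\mathbf e_0$ and $\varrho=5T$. The divergence between the two message laws is at most
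$$2\log\big(42n(1+\kappa R)^2\big)+(d+1)\log\Big(1+\frac{25T^2}{(d+1)\tau^2}\Big).$$
Now $T^2/\min\{1,s\}^2\le1+\bar R^2/\sigma^2$, and $\log(1+\alpha x)\le\alpha\log(1+x)$ for $\alpha\ge1$ and $x\ge0$. The divergence is therefore at most $C_1\Gamma$.

*The decoder.* For each $i$, draw independent standard normals $Z'_{i,\pm}$ and form
$$Y_{i,\pm}=\mu_{i,\pm}\big(\langle\tilde f_\pm,\phi_{i,\pm}\rangle+\sqrt{-1}\,\tau Z'_{i,\pm}\big).$$
If both have positive real part and $\beta'=(\operatorname{Log}Y_{i,+},\operatorname{Log}Y_{i,-})$ lies in $U$, draw $r\sim q(\cdot\mid\beta')$ and output $\kappa^{-1}\sinh^{-1}r$. Otherwise output $0$.

The decoder uses only the message and the points. Applying it to the two message laws defines $\mathsf Q_\theta$ and $\mathsf P$. Data processing proves (b).

*The marginals.* Fix $i$, and put $\beta_\pm=\log[X_i,\xi_\pm]$. Since the $\phi_{i,\pm}$ are unit vectors,
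$$Y_{i,\pm}=e^{\beta_\pm}\Big(1+\frac{\tau\zeta_\pm}{\langle f_\pm,\phi_{i,\pm}\rangle}\Big),$$
where the four real and imaginary parts of $\zeta_\pm$ are independent standard normals.

The event $E=\{|\zeta_+|,|\zeta_-|\le\sqrt{2\Lambda}\}$ has probability at least $1-2e^{-\Lambda}$. On $E$, the fraction above has modulus at most $\sqrt2h/3$. Since $|\operatorname{Log}(1+x)|\le2|x|$ for $|x|\le1/2$, it follows that $|\beta'_\pm-\beta_\pm|<h$.

Thus $p(r\mid\beta')$ is holomorphic in $(\zeta_+,\zeta_-)$ near the closed bidisc defining $E$. The law of each $\zeta_\pm$ is rotation invariant, so the mean value property gives
$$\mathbb E\big[\mathbf 1_E\,p(r\mid\beta')\big]=\mathbb P(E)\,p(r\mid\beta).$$
By Lemma 2,
$$\mathbb E\big[\mathbf 1_E\,q(r\mid\beta')\big]\ge\frac{1-2e^{-\Lambda}}{1+2e^{-\Lambda}}\,p(r\mid\beta)\ge\Big(1-\frac1{nN}\Big)p(r\mid\beta).$$
This proves (a). The construction is measurable if ties in Lemma 1 are broken by the smallest index. ∎

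## 4 Generalization Analyses in HNNs

Theorem 1 does not preserve correlations between examples. This causes no difficulty, because an expected average loss depends only on marginals. We now apply the theorem successively to all neurons. Write $\Gamma_j=\Gamma(d_j,c_j,R_j,\sigma_j)$.

**Theorem 2.** *Fix a prior $P_0$ on $\omega$, a data distribution $\mathcal D$, and $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mathcal S\sim\mathcal D^n$, every distribution $Q$ on networks satisfies*
$$\mathbb E_Q\mathcal L^\sigma_{\mathcal D}\le\mathbb E_Q\mathcal L^\sigma_{\mathcal S}+C\sqrt{\frac{\mathcal K\,\mathbb E_Q\mathcal L^\sigma_{\mathcal S}}n}+C\frac{\mathcal K}n.$$
*Here $C\ge1$ is an absolute constant, $Q_0$ is the $\omega$-marginal of $Q$, and*
$$\mathcal K=\mathbb E_Q\sum_{j=1}^N\Gamma_j+\mathrm{KL}(Q_0\|P_0)+\log\frac1\delta.$$

No KL term is charged for $\theta_1,\dots,\theta_N$. For fixed $\omega$, the bound is uniform over all choices of the neurons.

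*Proof.* We use the Donsker–Varadhan inequality $\mathbb E_Q\Phi\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^\Phi$.

*Step 1: simulation on a double sample.* Fix $\omega$ and examples $z_1,\dots,z_{2n}$. Generate an array $(y_{ij})\in\mathbb R^{2n\times N}$ one column at a time. Given the earlier columns, form the points
$$x_{ij}=F^\omega_j(z_i,y_{i1},\dots,y_{i,j-1}),\qquad i\le2n,$$
and apply Theorem 1 to them. Drawing column $j$ from $\mathsf Q_{\theta_j}$, for every $j$, defines a law $\mathbf Q_\theta$ on arrays. Drawing each column from the corresponding $\mathsf P$ defines a law $\mathbf P$ that does not depend on $\theta=(\theta_1,\dots,\theta_N)$. By the chain rule,
$$\mathrm{KL}(\mathbf Q_\theta\|\mathbf P)\le K_\omega:=C_1\sum_j\Gamma_j.\tag{10}$$

Under $\mathbf Q_\theta$, the conditional law of $y_{ij}$ given the earlier columns dominates $1-1/(nN)$ times the law of $y_{\theta_j}(x_{ij},\sigma_jZ)$. The latter law depends only on row $i$. It is the true transition law of the shifted network on $z_i$, because the shifts of different neurons are independent.

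By induction on $j$, the law of row $i$ dominates $(1-1/(nN))^N\ge1-1/n$ times the true law of the outputs. Hence the mean of $\ell^\omega(z_i,y_{i1},\dots,y_{iN})$ is within $1/n$ of the true expected loss on $z_i$.

*Step 2: symmetrization.* In each pair $(z_i,z_{n+i})$, use an independent fair coin to assign one example to $\mathcal S$ and the other to $\mathcal S'$. The laws $\mathbf P$ and $\mathbf Q_\theta$ do not depend on the coins. For a fixed array, let $\ell_i$ and $\ell'_i$ be the losses of the rows assigned to $\mathcal S$ and $\mathcal S'$. For $\lambda\in(0,1]$, put
$$\Phi=\lambda\sum_{i=1}^n(\ell'_i-\ell_i)-\frac{\lambda^2}2\sum_{i=1}^n(\ell'_i+\ell_i).$$
The inequalities $\cosh x\le e^{x^2/2}$ and $(\ell'_i-\ell_i)^2\le\ell'_i+\ell_i$ give $\mathbb E_{\rm coins}e^\Phi\le1$.

By Step 1 and Donsker–Varadhan, every outcome of the coins and every $\theta$ satisfy
$$n\lambda\Big[\big(1-\tfrac\lambda2\big)\mathcal L^\sigma_{\mathcal S'}(w)-\big(1+\tfrac\lambda2\big)\mathcal L^\sigma_{\mathcal S}(w)\Big]-K_\omega-2\le\log\mathbb E_{\mathbf P}e^\Phi.$$
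Take the supremum over $\theta$, exponentiate, and average over the coins and over i.i.d. examples. The result is at most $1$. The samples $\mathcal S$ and $\mathcal S'$ are independent, so Jensen's inequality in $\mathcal S'$ gives $\mathbb E_{\mathcal S}e^{\Psi_\lambda(\omega,\mathcal S)}\le1$, where
$$\Psi_\lambda(\omega,\mathcal S)=\sup_\theta\ n\lambda\Big[\big(1-\tfrac\lambda2\big)\mathcal L^\sigma_{\mathcal D}(w)-\big(1+\tfrac\lambda2\big)\mathcal L^\sigma_{\mathcal S}(w)\Big]-K_\omega-2.$$

These suprema are measurable. The joint density of the network's outputs is continuous in $\theta$, so the perturbed losses are continuous by Scheffé's lemma. A countable dense set of parameters therefore suffices.

*Step 3: uniformity in $\omega$ and $\lambda$.* Integrate over $P_0$, apply Markov's inequality, and take a union bound over $\lambda\in\{1/n,2/n,\dots,1\}$. With probability at least $1-\delta$, we have $\mathbb E_{P_0}e^{\Psi_\lambda}\le n/\delta$ for all these $\lambda$.

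On this event, fix $Q$ with $\mathcal K<\infty$. Write $L=\mathbb E_Q\mathcal L^\sigma_{\mathcal D}$ and $\hat L=\mathbb E_Q\mathcal L^\sigma_{\mathcal S}$, and put
$$K'=\mathbb E_QK_\omega+\mathrm{KL}(Q_0\|P_0)+2+\log(n/\delta).$$
Then $K'\le C_2\mathcal K$, since $\Gamma_j\ge\Lambda$. Donsker–Varadhan for $Q_0$ and $P_0$, followed by division by $n\lambda(1-\lambda/2)$, yields
$$L\le(1+2\lambda)\hat L+\frac{2K'}{n\lambda}.$$
If $\hat L\le K'/n$, take $\lambda=1$ to obtain $L\le\hat L+4K'/n$. Otherwise $\lambda_*=\sqrt{K'/(n\hat L)}$ lies in $[1/n,1]$. A grid point in $[\lambda_*,2\lambda_*]$ then gives $L\le\hat L+6\sqrt{K'\hat L/n}$. ∎

To compare with Fan et al. (2025), we express the result through worst-case sharpness. For radii $\rho_j>0$, define
$$\mathcal L^{\rm sharp}_{\mathcal S}(w)=\sup_{|t_j|\le\rho_j\ \forall j}\mathcal L_{\mathcal S}(w,t)-\mathcal L_{\mathcal S}(w,0).$$
With $\rho_j=\rho/\sqrt N$, this is at most the sharpness over the ball $\|t\|\le\rho$.

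**Corollary 1.** *Fix $\omega$ with $\sigma_j=\rho_j/\sqrt{2\Lambda}$. With probability at least $1-\delta$, every choice of the neurons satisfies*
$$\mathcal L^\sigma_{\mathcal D}(w)\le\mathcal L_{\mathcal S}(w,0)+\mathcal L^{\rm sharp}_{\mathcal S}(w)+C_3\sqrt{\frac{\sum_j\big[\Lambda^3(1+\bar R_j^2/\rho_j^2)+\log(1+\sqrt{c_j}R_j)\big]+\log\frac1\delta}n}.$$

*Proof.* The probability that some $|t_j|$ exceeds $\rho_j$ is at most $Ne^{-\Lambda}=1/(4n)$. Hence $\mathcal L^\sigma_{\mathcal S}(w)\le\mathcal L_{\mathcal S}(w,0)+\mathcal L^{\rm sharp}_{\mathcal S}(w)+1/(4n)$. Since losses are at most $1$, Theorem 2 implies
$$\mathcal L^\sigma_{\mathcal D}(w)\le\mathcal L^\sigma_{\mathcal S}(w)+2C\sqrt{\mathcal K/n}.\tag{11}$$
Finally, apply $\log(1+x)\le x$ to the first term of (7). ∎

**Remark.** As usual in PAC-Bayesian analysis, the left side is the risk of the perturbed network. For the classification loss, the plurality vote over shifts is a deterministic classifier with error at most $2\mathcal L^\sigma_{\mathcal D}(w)$. The bound also applies to $w$ itself if $\mathcal L_{\mathcal D}(w,0)\le\mathcal L^\sigma_{\mathcal D}(w)$. This is the analogue of the hypothesis made by Foret et al. (2021).

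For general losses, some such hypothesis is necessary. Take one neuron with loss $\mathbf 1\{y=0\}$, and let the data be uniform on the Klein points $\tanh(\kappa R)\mathbf e_i$, with $d\gg n^2$. Choose a hyperplane through the origin whose normal has distinct nonzero entries on the sampled coordinates and zeros elsewhere. If the sample has no repetitions, (3) gives $\sup_t\mathcal L_{\mathcal S}(w,t)\le1/n$, while $\mathcal L_{\mathcal D}(w,0)=1-n/d$.

## 5 Method

Theorem 2 supplies an objective for learning curvatures without a validation set. Let $\omega$ range over a countable set with prior weights $\pi(\omega)>0$, and put
$$\mathcal K(w)=\sum_j\Gamma_j+\log\frac1{\pi(\omega)\delta}.$$
For example, a curvature, radius, noise level or gain stored in $p$ bits contributes at most $p\log2$ under the uniform prior. Choose $\hat w$ to minimize, within $1/n$, the objective
$$\mathcal L^\sigma_{\mathcal S}(w)+2C\sqrt{\mathcal K(w)/n}.\tag{12}$$

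Curvature affects both terms. At fixed $R$ and $\sigma$, increasing $c$ lowers the leading complexity from $R^2/\sigma^2$ to about $1/(c\sigma^2)$. It can also make flatness harder to achieve. By (1), a point on the hyperplane at distance $r$ from the base point has $|\partial_ty_\theta(x,0)|=\cosh(\sqrt cr)$. Objective (12) balances these effects.

The gain depends on the type of neuron. The rows of a tangent-space layer $\exp_0(W\log_0x)$ are Euclidean neurons acting on $\log_0x$. They enter the bound with $c=0$, whatever the curvature of the surrounding space.

## 6 Theoretical Guarantees of the Method

Section 6.1 bounds the risk of $\hat w$. Section 6.2 shows that no algorithm has a better worst-case rate, up to logarithms. Section 6.3 shows why a fixed prior on hyperplanes is insufficient.

### 6.1 Excess Risk Analysis

**Theorem 3.** *For every fixed network $w^*$ in the class of Section 5, with probability at least $1-2\delta$,*
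$$\mathcal L^\sigma_{\mathcal D}(\hat w)\le\mathcal L^\sigma_{\mathcal D}(w^*)+(2C+2)\sqrt{\mathcal K(w^*)/n}.$$

*Proof.* Theorem 2, applied to point masses, gives (11) simultaneously for all networks, with $\mathcal K=\mathcal K(w)$. Thus the risk of $\hat w$ is at most the objective (12) at $w^*$, plus $1/n$. By Hoeffding's inequality,
$$\mathcal L^\sigma_{\mathcal S}(w^*)\le\mathcal L^\sigma_{\mathcal D}(w^*)+\sqrt{\log(1/\delta)/(2n)}$$
with probability at least $1-\delta$. Both extra terms are at most $\sqrt{\mathcal K(w^*)/n}$. ∎

### 6.2 Optimality Analysis

The lower bound holds for a standard architecture. Take $N-1$ hidden neurons on $\mathcal B_R\subset\mathcal H^{d,c}$, each with noise level $\sigma$. The hidden feature has spatial hyperboloid coordinates $\sinh(\kappa\alpha\max\{y_j,0\})$, where $\alpha$ is a fixed gain. This is the layer of Shimizu et al. (2021), with ReLU applied to its scores. For $c=0$, use the coordinates $\alpha\max\{y_j,0\}$.

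Clip the hidden feature radially to radius $R$. Predict the sign of one output neuron, whose noise level is $\bar R/(4\sqrt{2\Lambda N})$, and use the $0$–$1$ loss.

**Theorem 4.** *Let $c\ge0$, $N\ge2$, $d\ge32\log N$ and $0<\sigma\le\bar R/(15\sqrt{2\Lambda})$. Put*
$$m=\min\Big\{\Big\lfloor\frac d2\Big\rfloor,\Big\lfloor\frac{\bar R^2}{400\Lambda\sigma^2}\Big\rfloor\Big\}\ge1,\qquad V=(N-1)m.$$
*There is a gain $\alpha$ with the following property. For every learning algorithm, possibly randomized and with arbitrary output classifier $\hat h$, some distribution $\mathcal D$ on $\mathcal B_R\times\{\pm1\}$ satisfies*
$$\mathbb E\,\mathrm{err}_{\mathcal D}(\hat h)-\inf_\theta\mathcal L^\sigma_{\mathcal D}(w)\ge\frac1{12}\min\Big\{1,\sqrt{\frac Vn}\Big\}-\frac1{4n}.$$
*Moreover, this architecture has*
$$\sum_j\Gamma_j\le C_4V\big(\Lambda^3+\log(1+\bar R/\sigma)+\log(1+\sqrt cR)\big).$$

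*Proof.* Use the coordinates $\bar k=k/\kappa$ and the function $\psi(r)=\tanh(\kappa r)/\kappa$. For $c=0$, use $\bar k=x$ and $\psi(r)=r$. The ball $\mathcal B_R$ becomes $\{\|\bar k\|\le\bar R\}$. By (3), a neuron whose geodesic passes through the origin has the sign of $\langle a,\bar k\rangle-\psi(r+t)$. The function $\psi$ is $1$-Lipschitz.

*The points.* There are unit vectors $u_1,\dots,u_{N-1}\in\mathbb R^{\lceil d/2\rceil}$ with pairwise inner products at most $1/2$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail this condition with probability at most $\frac12N^2e^{-d/16}<1$. Take the $V$ points
$$\bar k_{ji}=\frac{\bar R}{\sqrt2}(u_j,\mathbf e_i),\qquad j\le N-1,\quad1\le i\le m,$$
padding with zeros if necessary.

*The hidden neurons.* Given labels $\chi_{ji}\in\{\pm1\}$, choose
$$a_j=\Big(\frac{\sqrt{24}}5u_j,\ \frac1{5\sqrt m}\sum_i\chi_{ji}\mathbf e_i\Big),\qquad\psi(r_j)=\frac{\sqrt{24}}5\cdot\frac{\bar R}{\sqrt2}.$$
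Put $\gamma=\bar R/\sqrt{50m}$ and $\rho=\sigma\sqrt{2\Lambda}$, so that $\gamma\ge2\rho$. Then $\langle a_j,\bar k_{ji}\rangle-\psi(r_j)=\chi_{ji}\gamma$. For $j'\ne j$,
$$\langle a_j,\bar k_{j'i}\rangle-\psi(r_j)\le\frac{\bar R}{\sqrt2}\Big(\frac15-\frac{\sqrt{24}}{10}\Big)\le-\gamma.$$

Suppose all hidden shifts have size at most $\rho$. A negative point then activates no neuron, and a positive point $\bar k_{ji}$ activates only neuron $j$. By compactness, the positive outputs are bounded below by some $y_{\min}>0$, uniformly over these shifts and the finitely many labelings. Take $\alpha=R/y_{\min}$. In the coordinates $\bar k$, the clipped hidden feature is $0$ for a negative point and $\bar R\mathbf e_j$ for a positive one.

*The output neuron.* Use the direction $(1,\dots,1)/\sqrt{N-1}$ and the threshold $\psi(r)=\bar R/(2\sqrt{N-1})$. This neuron separates the two kinds of hidden features for all shifts of size at most $\bar R/(4\sqrt N)$. All $N$ shifts lie in their stated ranges with probability at least $1-Ne^{-\Lambda}$. Hence every labeling of the $V$ points is realized with probability at least $1-1/(4n)$.

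*The lower bound.* We use Assouad's standard argument. Let $\varepsilon=\frac12\min\{1,\sqrt{V/n}\}$. Under $\mathcal D_\chi$, the input is uniform on the $V$ points, and its label agrees with $\chi$ with probability $(1+\varepsilon)/2$. The infimum of $\mathcal L^\sigma_{\mathcal D_\chi}$ is at most the Bayes risk plus $1/(4n)$.

Changing one coordinate of $\chi$ changes the sample law by a KL divergence of
$$\frac nV\,\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{3n\varepsilon^2}V\le\frac34.$$
By Pinsker's inequality, the total variation distance is less than $2/3$. For uniformly random $\chi$, any algorithm therefore predicts each coordinate incorrectly with probability at least $1/6$. Each incorrect coordinate contributes $\varepsilon/V$ to the excess over the Bayes risk. Some $\chi$ thus has expected excess at least $\varepsilon/6$.

*The complexity.* For a hidden neuron, the first term of (7) is at most both
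$$d\log\big(1+\Lambda^2(1+\bar R^2/\sigma^2)\big)\quad\text{and}\quad\Lambda^2(1+\bar R^2/\sigma^2).$$
By the definition of $m$, either $d\le3m$ or $\bar R^2/\sigma^2\le800\Lambda m$. For the output neuron, the first term is at most $\Lambda^2(1+32\Lambda N)$, and $N\le2V$. Summing proves the last claim. ∎

In the range of Theorem 4, Theorems 3 and 4 together show that the minimax excess risk is
$$\tilde\Theta\left(\min\left\{1,\ \sqrt{\frac Nn\min\Big\{d,\frac{\tanh^2(\sqrt cR)}{c\,\sigma^2}\Big\}}\right\}\right).$$

### 6.3 Comparison with Fixed Priors

Fan et al. (2025) identify the lack of a closed-form KL divergence on hyperbolic space as the main obstacle to a PAC-Bayesian analysis. The next theorem shows that even an exact evaluation of that divergence would give the wrong order of magnitude.

**Theorem 5.** *Let $c>0$, $d\ge2$ and $\sqrt cR\ge8+\log d$. For every prior $P$ on oriented hyperplanes of $\mathcal H^{d,c}$, there is a distribution $\mathcal D$ on $\mathcal B_R\times\{\pm1\}$ with the following properties.*

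*(a) Some neuron with base point in $\mathcal B_R$ has zero error for every shift $|t|<1/\sqrt c$.*

*(b) Every distribution $Q$ on oriented hyperplanes with $\mathbb E_Q\,\mathrm{err}_{\mathcal D}\le1/50$ satisfies*
$$\mathrm{KL}(Q\|P)\ge\tfrac14(d-1)\sqrt cR-\log2.$$

*Proof.* Put $r=\kappa R-2$. For a unit vector $u$, define $\mathcal D_u$ as follows. Draw a uniform label $\chi\in\{\pm1\}$ and an independent uniform unit vector $\nu\perp u$, and set
$$X=\cosh1\,\big(\cosh(r+\chi),\ u\sinh(r+\chi)\big)+\sinh1\,(0,\nu).$$
This point lies in $\mathcal B_R$ by the triangle inequality. The neuron with direction $u$ at distance $r/\kappa$ from the origin has $\sinh(\kappa y)=\cosh1\cdot\sinh(\chi-\kappa t)$. This proves (a) for every $u$.

An oriented hyperplane predicts the sign of $\langle a,k\rangle-a_0$ for some unit vector $a$ and scalar $a_0$. Under $\mathcal D_u$,
$$k=u\tanh(r+\chi)+\frac{\tanh1}{\cosh(r+\chi)}\,\nu.$$
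Put $a_\perp=\sqrt{1-\langle a,u\rangle^2}$. Then $\langle a,\nu\rangle$ has the law of $a_\perp W$, where $W$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. We have $\mathbb EW^2=1/(d-1)$ and $\mathbb EW^4\le3/(d-1)^2$. By symmetry and the Paley–Zygmund inequality, each event $\{\pm W>1/(2\sqrt d)\}$ has probability at least $3/32$.

Let $\mathcal G_u$ be the set of hyperplanes with error less than $3/64$. Such a hyperplane has error less than $3/32$ on each class. This forces
$$\chi\big(\langle a,u\rangle\tanh(r+\chi)-a_0\big)\ge\frac{a_\perp\tanh1}{2\sqrt d\cosh(r+\chi)},\qquad\chi=\pm1.$$
Add these inequalities, and use
$$\tanh(r+1)-\tanh(r-1)=\frac{\sinh2}{\cosh(r+1)\cosh(r-1)}.$$
Keeping only the term $\chi=-1$ on the right gives
$$a_\perp\le\frac{4\sqrt d\,\cosh^21}{\cosh(r+1)}\le52\sqrt d\,e^{-\kappa R}\le e^{-\kappa R/2}.$$

For fixed $a$ and uniform $u$, the variable $a_\perp^2$ has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ law. Its likelihood ratio with respect to $\mathrm{Beta}(\frac{d-1}2,1)$ is increasing, so $\mathbb P(a_\perp\le x)\le x^{d-1}$. By Fubini's theorem, some $u$ has $P(\mathcal G_u)\le e^{-(d-1)\kappa R/2}$.

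Take $\mathcal D=\mathcal D_u$. For $Q$ as in (b), Markov's inequality gives $Q(\mathcal G_u)\ge1/2$. Data processing then gives
$$\mathrm{KL}(Q\|P)\ge Q(\mathcal G_u)\log\frac1{P(\mathcal G_u)}-\log2,$$
which proves (b). ∎

On this distribution, a bound with penalty $\mathrm{KL}(Q\|P)/n$ needs $n=\Omega(d\sqrt cR)$ to certify error $1/50$. Theorem 2 and (8), with $\sigma=1/\sqrt{8c\Lambda}$, certify the randomly shifted neuron from (a) with risk
$$O\Big(\frac{\log^3(4n)+\log(1+\sqrt cR)+\log(1/\delta)}n\Big).$$

## 7 Conclusion

We have determined, up to logarithms, how curvature enters the worst-case sample complexity of flat HNNs: it replaces the feature radius $R$ by $\tanh(\sqrt cR)/\sqrt c$. The upper bound holds at every depth and allows a separate learned curvature for each neuron. The lower bound already holds for two layers.

The results are statistical. We do not show that (12) can be minimized efficiently, and the constants in our proofs are too large for useful numerical certificates. Removing the logarithmic factors, and charging a shared convolutional filter only once, remain open.

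## References

Alvarado, N. (2026). What survives composition? A survey of hyperbolic neural networks, dynamics, and evidence. arXiv:2611.36639.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS Lecture Notes 56.

Chien, E., Pan, C., Tabaghi, P., Milenkovic, O. (2021). Highly scalable and provably accurate classification in Poincaré balls. arXiv:2109.03781.

Dziugaite, G. K., Roy, D. M. (2017). Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. UAI.

Elkin, M., Filtser, A., Neiman, O. (2017). Terminal embeddings. *Theoretical Computer Science* 697.

Fan, X., Wu, Y., Gao, Z., Harandi, M., Jia, Y. (2025). Curvature learning for generalization of hyperbolic neural networks. arXiv:2508.17232.

Fathollah Pour, A., Ashtiani, H. (2022). Benefits of additive noise in composing classes with bounded capacity. arXiv:2206.07199.

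Foret, P., Kleiner, A., Mobahi, H., Neyshabur, B. (2021). Sharpness-aware minimization for efficiently improving generalization. ICLR.

Ganea, O., Bécigneul, G., Hofmann, T. (2018). Hyperbolic neural networks. NeurIPS.

Guo, Y., Wang, X., Chen, Y., Yu, S. X. (2022). Clipped hyperbolic classifiers are super-hyperbolic classifiers. CVPR.

Kim, J., Kim, E., Jang, D. (2026). Is the geometry doing the work? An operating-point audit of hierarchy in hyperbolic vision-language models. arXiv:2607.05268.

Kingma, D. P., Salimans, T., Welling, M. (2015). Variational dropout and the local reparameterization trick. NeurIPS.

Langford, J., Shawe-Taylor, J. (2002). PAC-Bayes & margins. NeurIPS.

Livni, R., Moran, S. (2020). A limitation of the PAC-Bayes framework. NeurIPS.

Lou, M., Bresler, G., Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

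Lou, M., Bresler, G., Pananjady, A. (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.

Rawal, D., Vishwanath, S. (2026). Minimax rates for hyperbolic hierarchical learning. arXiv:2601.20047.

Shimizu, R., Mukuta, Y., Harada, T. (2021). Hyperbolic neural networks++. ICLR.

Steinke, T., Zakynthinou, L. (2020). Reasoning about generalization via conditional mutual information. COLT.

Suzuki, A., Nitanda, A., Wang, J., Xu, L., Yamanishi, K., Cavazza, M. (2021). Generalization error bound for hyperbolic ordinal embedding. ICML.

Tabaghi, P., Pan, C., Chien, E., Peng, J., Milenkovic, O. (2021). Linear classifiers in product space forms. arXiv:2102.10204.

Weber, M., Zaheer, M., Rawat, A. S., Menon, A., Kumar, S. (2020). Robust large-margin learning in hyperbolic space. NeurIPS.
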